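# Width Breaks Alignment Beyond the Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD) can keep learning after its step size crosses the "Edge of Stability" (EoS). Chen and Bruna proved this for a two-layer ReLU network with one hidden neuron. At up to $K=1.1$ times the stability threshold, the neuron aligns with its teacher while the weights settle on a period-2 orbit.

We show that this guarantee has a sharp limit in the width $m$ of the student. Throughout the period-2 range $1<K<\sqrt5-1$, a stable aligned orbit exists if $K<1+2/m$, and none exists if $K>1+2/m$. Up to two values of $m$, the same threshold governs training from small Gaussian initialization in high dimension. Narrow students align and converge. Wide students first align to within the initialization scale $\epsilon$, and $\Theta(1/\epsilon)$ steps later are misaligned by an angle independent of $\epsilon$. Finally, we construct two-neuron trajectories that stay misaligned forever, by an angle that does not vanish as $K\downarrow1$.

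## 1 Introduction

Gradient descent with learning rate $\eta$ iterates
$$\theta^{(t+1)}=\theta^{(t)}-\eta\nabla L(\theta^{(t)}).$$
A minimizer is unstable for this iteration when its sharpness, the top eigenvalue of the Hessian, exceeds $2/\eta$. Neural networks are nevertheless trained successfully at and beyond this threshold [1]. One would like to know whether the resulting oscillations are harmless to the features being learned.

Chen and Bruna [2] gave a positive answer in a teacher-student model by studying two steps of GD at a time. Their student is a single ReLU neuron with a trainable output weight, and the learning rate is $K\in(1,1.1]$ times the threshold of the flattest minimizer. The norms of the two layers oscillate forever, but the direction of the neuron converges to that of the teacher [2, Theorem 4 and Proposition 4].

It is natural to expect the same from a student with $m$ neurons. With a small learning rate, spare neurons slow convergence but do not prevent it [3]. Moreover, the oscillation of an aligned student does not depend on $m$.

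We show that the window of learning rates that preserves alignment closes like $2/m$. Averaged over an oscillation, the student underfits the teacher, and this pushes neurons away from the teacher's direction with strength $K-1$. An outlying neuron resists with strength only twice its share of the output. We first turn this comparison into an exact stability threshold (Theorem 1). We then show that typical trajectories from small initialization obey it (Theorem 2). Last, we show that misalignment can be permanent (Theorem 3).

## 2 Related Work

**Period-2 orbits beyond the edge.** The cubic map behind [2] has a stable 2-cycle for $1<K<\sqrt5-1$; see [2, 4, 5]. Ghosh et al. [6] study such orbits in deep linear networks. Gan [7] and MacDonald and Vidal [8] give general local results for learning rates near the threshold. These concern smooth losses. Our loss is not three times differentiable at the orbit, and the nonsmooth term decides stability.

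**What oscillation does to features.** Damian et al. [9] show that oscillation drives a slow decrease of sharpness. Hofmann [5] finds that it promotes balancing and alignment in several solvable models. Kim and Lee [10] find that it spreads signal across the pathways of a linear network. To our knowledge, a loss of teacher alignment caused by oscillation, and a critical width for it, have not been established before.

**Learning a single neuron with spare neurons.** With a small learning rate, one student neuron converges linearly [11]. With more neurons the loss grows only cubically in the directions that split them [12, 3], and Xu and Du [3] prove a $t^{-3}$ rate for the loss with fixed output weights. Our starting point is this cubic degeneracy, combined with the two-step method of [2]. The early alignment of small neurons is also a known idea [13]. Recent work on duplicate neurons [14] and on splitting towards two teachers [15] concerns gradient flow.

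## 3 Problem Setup

Let $d\ge2$, let $X$ be uniform on $\mathcal S^{d-1}$, let $e$ be a unit vector and let $\sigma$ be the ReLU. We train both layers of a width-$m$ student on
$$L(\theta)=\mathbb E\Big(\sum_{i=1}^m v_i\,\sigma(w_i^\top X)-\sigma(e^\top X)\Big)^2,\qquad \eta=Kd .$$
For $m=1$ this is the model of [2, Section 5]. Write $\alpha_i=\angle(w_i,e)$ and $\alpha_{\max}=\max_i\alpha_i$. Euclidean and Frobenius norms are denoted $|\cdot|$.

A student is **aligned** if every $w_i$ is a positive multiple of $e$. Aligned minimizers have sharpness at least $2/d$, so all of them are unstable when $K>1$. Throughout,
$$1<K<\sqrt5-1,\qquad m_K:=\frac{2}{K-1}.$$

Define the arc-cosine kernel [16]
$$k(w,\tilde w)=|w||\tilde w|\,\kappa(\angle(w,\tilde w)),\qquad \kappa(\alpha)=\frac{\sin\alpha+(\pi-\alpha)\cos\alpha}{\pi}.$$
From now on we multiply all parameters by $\sqrt K$, which changes no angle. The iteration becomes GD with unit step on
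$$\mathcal L=\frac12\sum_{i,j}v_iv_j\,k(w_i,w_j)-K\sum_i v_i\,k(w_i,e)+\frac{K^2}{2}.\tag{1}$$

## 4 Stable oscillation: the critical width

### 4.1 Aligned fixed points of the two-step update

The map $F(x)=x(1+K-x^2)$ has a unique positive 2-cycle $x_-<x_+$, determined by
$$x_+x_-=1,\qquad x_+^2+x_-^2=1+K.\tag{2}$$

**Proposition 1.** *The aligned orbits of minimal period 2 are exactly*
$$v_i=x_\pm\sqrt{\phi_i},\qquad w_i=x_\pm\sqrt{\phi_i}\;e,$$
*where $\phi_i>0$ and $\sum_i\phi_i=1$.*

The proof is in Appendix A. We call $\phi_i$ the **share** of neuron $i$. All these orbits compute the same two functions as the single-neuron orbit of [2], which raises the question

> **Q1**: are they as stable as the single-neuron orbit?

### 4.2 Stability of the fixed points

**Definition 1.** An aligned period-2 orbit is **stable** if trajectories starting close enough to it remain in any prescribed neighborhood and converge to an aligned period-2 orbit. It is **unstable** if, for some $\alpha_0>0$, there are initial points arbitrarily close to it from which $\alpha_{\max}$ reaches $\alpha_0$.

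**Theorem 1.** *Consider the aligned period-2 orbit with shares $\phi$.*

1. *If $2\phi_i>K-1$ for all $i$, it is stable, and nearby trajectories satisfy $\alpha_{\max}^{(t)}=O(1/t)$.*
2. *If $\phi_i+\phi_j<K-1$ for some $i\ne j$, it is unstable.*

*Hence a stable aligned period-2 orbit exists if $m<m_K$, and every aligned period-2 orbit is unstable if $m>m_K$.*

**Remark.** For $K>\sqrt5-1$ the 2-cycle of $F$ is itself repelling. Up to its upper endpoint, the window of stable aligned period-2 oscillation is therefore
$$1<K<\min\{\sqrt5-1,\;1+2/m\}.$$
At $K=1.1$, the largest value covered in [2], no stable aligned period-2 orbit exists once $m\ge21$.

The proof is in Appendix B, and its mechanism is as follows. Let $b_i$ be the component of $w_i/\sqrt{\phi_i}$ orthogonal to $e$. The weighted mean of the $b_i$ contracts linearly, as for $m=1$. The remaining directions form the space
$$\mathcal H_\phi=\Big\{b:\sum_i\phi_ib_i=0\Big\},\qquad \|b\|^2=\sum_i\phi_i|b_i|^2 .$$
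On this space the two-step update is, to leading order, a gradient step on
$$\mathcal E_\phi(b)=\frac16\sum_{i,j}\phi_i\phi_j|b_i-b_j|^3-\frac K3\sum_i\phi_i|b_i|^3.\tag{3}$$

At amplitude $x$, one step weights the student-student term by $x$ and the teacher term by $K/x$. These weights agree at a minimizer, where $x^2=K$. Over the 2-cycle, $x$ and $1/x$ have the same sum by (2), so the teacher term gains a factor $K$. With equal shares, (3) is positive on $\mathcal H_\phi\setminus\{0\}$ exactly when $K<1+2/m$.

## 5 On training from small initialization

An unstable orbit with a degenerate linearization may still attract an open set, so Theorem 1 leaves open

> **Q2**: does GD from a standard initialization find the instability?

We initialize each neuron with balanced layers, as in [2]:
$$w_i^{(0)}=\epsilon\,\omega_i,\qquad v_i^{(0)}=\epsilon|\omega_i|,\qquad \omega_i\neq0,\quad\angle(\omega_i,e)<\pi.\tag{4}$$
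Even for the scalar map $F$, an asymptotically geometric sequence of initial values lands on the unstable minimizer. We exclude the corresponding scales. The limit $\epsilon\to0$ is **regular** if $\log_{1+K}(\epsilon/\epsilon_*)$ stays bounded away from the integers, where $\epsilon_*=\epsilon_*(\omega,K)$ is defined in Appendix C.2.

**Theorem 2.** *There is a continuous function $G:[0,\pi)\to(0,1]$, depending only on $K$, with the following property. Given (4), define shares*
$$\phi_i\propto|\omega_i|^2\,G(\angle(\omega_i,e))^2 .$$
*In a regular limit $\epsilon\to0$, the following hold for all small $\epsilon$, with constants $C,\alpha_0>0$ independent of $\epsilon$.*

1. *$\alpha^{(t)}_{\max}\le C\epsilon$ for $C\log(1/\epsilon)\le t\le 1/(C\epsilon)$.*
2. *If $1/\phi_i<m_K$ for all $i$, then GD converges to an aligned period-2 orbit, and $\alpha_{\max}^{(t)}\le C\min\{\epsilon,1/t\}$ for all $t\ge C\log(1/\epsilon)$.*
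3. *For almost every $\omega$ with $1/\phi_i\ge m_K+\frac32$ for all $i$, we have $\alpha_{\max}^{(t)}\ge\alpha_0$ at some time $t\in[1/(C\epsilon),\,C/\epsilon]$.*

**Corollary 1.** *Let the $\omega_i$ be independent standard Gaussian vectors, optionally conditioned on $\langle\omega_i,e\rangle\ge0$.*

- *Fix $m$ and let $d\to\infty$. With probability tending to one, the conclusion of item 2 holds if $m<m_K$, and that of item 3 holds if $m>m_K+\frac32$.*
- *Fix $d\ge2$ and let $m\to\infty$. The conclusion of item 3 holds with probability tending to one.*

The proofs are in Appendix C. At $K=1.1$ in high dimension, students of width at most 19 keep their alignment, and students of width at least 22 lose it. For $m=1$, item 2 extends the small-initialization result of [2] from $K\le1.1$ to the whole period-2 range.

A wide student thus goes through three phases. In $O(\log(1/\epsilon))$ steps its neurons align and reach the oscillation. For order $1/\epsilon$ steps it appears to have converged. Then some neurons leave the teacher. The time needed to align for good is therefore $\Omega(1/\epsilon)$, if it is finite at all, against the $O(\log(1/\epsilon))$ bound of [2, Theorem 4].

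## 6 Permanent misalignment with two neurons

Theorem 2 follows GD only until it leaves a neighborhood of the aligned orbit. We finally ask

> **Q3**: can a neuron stay away from the teacher forever?

This happens already for $m=2$, where a stable aligned orbit also exists. Put
$$g=\sqrt{\kappa^2+\kappa'^2},\qquad \Gamma=\kappa^2\,\frac{1-g}{1+g}.$$
The function $\Gamma$ is positive and analytic on $(0,\pi)$ and vanishes at both endpoints. Let $\alpha_*$ be a maximizer, and let $M_*$ be the value of $\kappa/\big((1+g)(2+\Gamma)\big)$ at $\alpha_*$. Numerically, $\alpha_*\approx69^\circ$ and $M_*\approx0.14$; the proof does not use these values.

**Theorem 3.** *Let $m=2$ and $\varepsilon>0$. For every $K>1$ sufficiently close to $1$, there is a nonempty open set of initial points whose trajectories satisfy, at all times,*
$$\alpha_1\le\varepsilon,\qquad|\alpha_2-\alpha_*|\le\varepsilon,\qquad\Big|\frac{v_2|w_2|}{K-1}-M_*\Big|\le\varepsilon .$$

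The proof is in Appendix D. The oscillation sustains a feature that the teacher does not have. Its weight is proportional to the distance beyond the edge, while its angle stays of order one.

## 7 Conclusions

The single-neuron guarantee of [2] extends to students of width below $2/(K-1)$ with nearly equal shares. Above that width no aligned period-2 orbit is stable, and no learning rate in the period-2 range preserves alignment at all widths.

Several questions remain. Corollary 1 leaves undecided the at most two integers in $[m_K,m_K+\frac32]$. We do not determine where a wide student goes after it loses alignment. In particular, we do not exclude that it later discards neurons or realigns with very unequal shares. Longer periods and finite samples are not treated.

## Appendix A: Proof of Proposition 1 and the two-step expansion

On state variables, a prime denotes one step of GD and a superscript $+$ denotes two steps. Put $A=1+K$.

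Write $w_i=(u_i,y_i)$, with $u_i=\langle w_i,e\rangle$ and $y_i\in\mathbb R^{d-1}$, and let $Y$ have rows $y_i$. Define
$$\frac{u+v}2=xc\quad(x\ge0,\ |c|=1),\qquad D=\frac{u-v}2,\qquad \zeta=Y^\top c,\qquad B=\Pi_cY,$$
where $\Pi_c=I-cc^\top$. Also set
$$r=\langle v,u\rangle-K=x^2-|D|^2-K,\qquad z=Y^\top v=x\zeta-Y^\top D .$$

**Proof of Proposition 1.** At an aligned point, $(xc)'=(1-r)xc$ and $D'=(1+r)D$. Let $r_1,r_2$ be the residuals on a period-2 orbit.

If $x\ne0$ and $D\ne0$, then $(1-r_1)(1-r_2)=(1+r_1)(1+r_2)=1$. This forces $r_1=r_2=0$, a fixed point. If $x=0$, then $r<-1$ and $u'=(1+r)u$ has negative entries, so alignment fails.

Hence $D=0$, the vector $c$ is constant and positive, and $x$ follows a positive 2-cycle of $F$. Adding and subtracting the two cycle equations gives
$$x_+^2-x_+x_-+x_-^2=K,\qquad x_+^2+x_+x_-+x_-^2=K+2,$$
which is (2). Take $\phi_i=c_i^2$. The converse is immediate. ∎

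**One step.** Fix a unit vector $c_*$ with positive entries. The estimates below are uniform for $c$ near $c_*$, for $0<x\le1.4$, and for small
$$\chi=P/x,\qquad\text{where } P=|D|+|\zeta|+|B| .$$
With $\vartheta=\angle(w,\tilde w)$,
$$k(w,\tilde w)=\langle w,\tilde w\rangle+O(|w||\tilde w|\vartheta^3),\qquad
\nabla_wk=\tilde w+\frac{|\tilde w|}{\pi}\Big(\sin\vartheta\,\frac w{|w|}-\vartheta\,\frac{\tilde w}{|\tilde w|}\Big).$$
The slopes $a_i=y_i/u_i$ are $O(\chi)$. For the pair $(w_i,w_j)$, the last bracket equals $\big(0,|a_i-a_j|(a_i-a_j)\big)+O(\chi^3)$. The same holds for the teacher, whose slope is $0$. Substituting in the gradient of (1) gives
$$\begin{aligned}
(xc)'&=(1-r)xc-\tfrac12Yz+O(x\chi^3),\\
D'&=(1+r)D+\tfrac12Yz+O(x\chi^3),\\
Y'&=Y-vz^\top-\mathcal G(x,c,Y)+O(x\chi^3).
\end{aligned}\tag{5}$$
Here, with $\phi_i=c_i^2$ and $b_i=y_i/c_i$, row $i$ of $\mathcal G$ is
$$\frac{c_i}{\pi}\Big[x\sum_j\phi_j|b_i-b_j|(b_i-b_j)-\frac Kx|b_i|b_i\Big].$$
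Since $1-r$ is positive and bounded away from zero, (5) implies
$$\begin{gathered}
x'=F(x)(1+O(\chi^2)),\qquad c'=c+O(\chi^2),\qquad B'=B+O(\chi P),\\
D'=(1-K+x^2)D+O(\chi P),\qquad \zeta'=(1-x^2)\zeta+O(\chi P).
\end{gathered}\tag{6}$$

Define $E_c(Y)=\frac{\sqrt{K+3}}{\pi}\mathcal E_\phi(b)$. This function is $C^2$ and homogeneous of degree three in $Y$. By (2), $x_++x_-=1/x_++1/x_-=\sqrt{K+3}$, so
$$\mathcal G(x_-,c,Y)+\mathcal G(x_+,c,Y)=\nabla E_c(Y).\tag{7}$$
The map $Y\mapsto b$ is an isometry from $\{Y:Y^\top c=0\}$ onto $\mathcal H_\phi$.

**Lemma 1 (two steps).** *Let $q=(x-x_-,D,\zeta)$, $\beta=|B|$ and $\mathcal R=\beta^3+\beta|q|+|q|^2$. There are $\lambda<1$ and $C_0>0$ such that, for $c$ near $c_*$ and small $\beta,|q|$,*
$$c^+=c+O(\mathcal R),\qquad B^+=B-\Pi_c\nabla E_c(B)+O(\mathcal R),\qquad |q^+|\le\lambda|q|+C_0(|q|^2+\beta^2).$$

*Proof.* We have $z=O(|q|)$ and $\chi^3=O(\mathcal R)$, so (5) gives $c'=c+O(\mathcal R)$. Also $\Pi_cvz^\top=-\Pi_cDz^\top=O(|q|^2)$. Replacing $(x,Y)$ by $(x_-,B)$ in $\mathcal G$ costs $O(\mathcal R)$. Therefore
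$$B'=B-\Pi_c\mathcal G(x_-,c,B)+O(\mathcal R).$$

After this step, $(x'-x_+,D',\zeta')=O(|q|+\beta^2)$, so the same estimates apply at $x_+$ with error $O(\mathcal R)$. Replacing $(c',B')$ by $(c,B)$ in the second $\mathcal G$ term also costs $O(\mathcal R)$. Now (7) gives the formula for $B^+$.

By (6) and (2), the two-step multipliers of $x-x_-$, $D$ and $\zeta$ are
$$\prod_\pm(A-3x_\pm^2)=9-2A^2,\qquad\prod_\pm(1-K+x_\pm^2)=3-2K,\qquad\prod_\pm(1-x_\pm^2)=1-K .$$
All three lie in $(-1,1)$, and the remainders are $O(|q|^2+\beta^2)$. ∎

Euler's identity $\langle\nabla E_c(B),B\rangle=3E_c(B)$ then gives, for $\beta>0$,
$$\beta^+=\beta-3E_c(B)/\beta+O(\mathcal R).\tag{8}$$
At $\beta=0$ the same holds with the quotient read as $0$.

## Appendix B: Proof of Theorem 1

**Lemma 2 (sign of the energy).** *For $b\in\mathcal H_\phi$,*
$$3\mathcal E_\phi(b)\ge\sum_i\phi_i\,(1+2\phi_i-K)\,|b_i|^3 .$$
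*If $\phi_i+\phi_j<K-1$ for some $i\ne j$, then $\mathcal E_\phi$ takes a negative value on $\mathcal H_\phi$.*

*Proof.* For a standard Gaussian vector $Z$, $\mathbb E|\langle Z,a\rangle|^3$ is a constant multiple of $|a|^3$. It therefore suffices to prove the inequality for scalar $b_i$. Consider
$$I(s,t)=|s-t|^3-|s|^3-|t|^3+3st(|s|+|t|),$$
a multiple of the classical cubic spline kernel [17]. It vanishes if $st\le0$, and equals $6st^2-2t^3$ if $s\ge t\ge0$. By symmetry, $I\ge0$ everywhere and $I(s,s)=4|s|^3$. Using $\sum_i\phi_ib_i=0$,
$$\frac12\sum_{i,j}\phi_i\phi_j|b_i-b_j|^3=\sum_i\phi_i|b_i|^3+\frac12\sum_{i,j}\phi_i\phi_jI(b_i,b_j)\ge\sum_i\phi_i(1+2\phi_i)|b_i|^3 .$$

For the second claim, take a unit vector $n$, and set $b_i=\phi_jn$, $b_j=-\phi_in$ and all other entries to zero. Then
$$\begin{aligned}
3\mathcal E_\phi(b)&=\phi_i\phi_j\big[(\phi_i+\phi_j)^3+(1-\phi_i-\phi_j-K)(\phi_i^2+\phi_j^2)\big]\\
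&\le\phi_i\phi_j(\phi_i^2+\phi_j^2)(\phi_i+\phi_j+1-K)<0 .\qquad∎
\end{aligned}$$

**Lemma 3 (convergence).** *Suppose $2c_{*,i}^2>K-1$ for all $i$. Start with $c$ near $c_*$ and with $\beta+|q|\le\epsilon$, where $\epsilon$ is small. After $2n$ steps,*
$$\beta+|q|=O\big(1/(\epsilon^{-1}+n)\big).$$
*Moreover, $c$ converges and stays within $O(\epsilon)$ of its initial value.*

*Proof.* By Lemma 2, $E_c(B)\ge\rho\beta^3$ for some $\rho>0$ and all $c$ near $c_*$. Let $V=\beta+\rho|q|/C_0$. By (8) and Lemma 1,
$$V-V^+\ge2\rho\beta^2+(1-\lambda)\rho|q|/C_0-O(\mathcal R),\qquad \mathcal R=O(V)\,(\beta^2+|q|).$$
For small $V$, the decrement $V-V^+$ is thus at least a positive multiple of $V^2$, and at least $|c^+-c|$. The total motion of $c$ at even times is at most the initial value of $V$, so the estimates remain valid forever. The recursion $V^+\le V-\rho'V^2$ gives the rate. Odd times are controlled by (6). ∎

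**Lemma 4 (escape).** *Given $c_*$ and $\rho,C_1>0$, there is $\beta_*>0$ with the following property. Suppose that initially*
$$|c-c_*|\le\beta_*,\qquad0<\beta<\beta_*,\qquad|q|\le C_1\beta^2,\qquad E_c(B)\le-\rho\beta^3 .$$
*Then $\alpha_{\max}$ reaches $\arctan(\beta_*/2)$ within $O(1/\beta)$ steps.*

*Proof.* Enlarge $C_1$ so that $C_1\ge2C_0/(1-\lambda)$. Let $\psi=-E_c(B)/\beta^3$. Consider the times at which $\beta<\beta_*$, $|q|\le C_1\beta^2$, $\psi\ge\rho/2$, and $c$ lies in the neighborhood of Lemma 1.

At such times $\mathcal R=O(\beta^3)$, so (8) gives
$$\beta^+=\beta\big(1+3\psi\beta+O(\beta^2)\big)\ge\beta+\rho\beta^2 .\tag{9}$$
Lemma 1 gives $|q^+|\le C_1\beta^2\le C_1(\beta^+)^2$.

By Euler's identity, $|\Pi_c\nabla E_c(B)|\ge3\psi\beta^2$. Taylor expansion then yields
$$-E_{c^+}(B^+)=-E_c(B)+|\Pi_c\nabla E_c(B)|^2+O(\beta^5)\ge\psi\beta^3(1+9\psi\beta)-O(\beta^5).$$
Dividing by $(\beta^+)^3=\beta^3(1+9\psi\beta+O(\beta^2))$ gives $\psi^+\ge\psi-O(\beta^2)$.

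By (9), the sum of $\beta^2$ over these times is at most $2\beta_*/\rho$. Hence $\psi$ falls by $O(\beta_*)$ in total, and $c$ moves by $O(\beta_*^2)$. For small $\beta_*$, all conditions therefore persist until $\beta\ge\beta_*$, which by (9) takes $O(1/\beta)$ steps. At that time,
$$\beta_*\le|Y|\le|u|\tan\alpha_{\max}\le2\tan\alpha_{\max}.\qquad∎$$

**Proof of Theorem 1.** Near the orbit $\alpha_{\max}=O(\beta+|q|)$, so item 1 is Lemma 3. For item 2, start from $c_i=\sqrt{\phi_i}$, $q=0$ and an arbitrarily small multiple of the negative direction in Lemma 2, and apply Lemma 4.

If $m<m_K$, equal shares satisfy item 1. If $m>m_K$, the two smallest shares sum to at most $2/m<K-1$, so item 2 applies. ∎

## Appendix C: Proof of Theorem 2

We follow GD from (4) to the aligned orbit, and then show that the flow of $\mathcal E_\phi$ almost always reaches negative energy.

### C.1 The amplitude and the directions

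Let $\hat x_0=(\sqrt{K+4}-\sqrt K)/2$, so that $F(\hat x_0)=\sqrt K$. The map $F$ is increasing on $(0,\hat x_0]$. Define $\hat x_{n+1}\in(0,\hat x_n)$ by $F(\hat x_{n+1})=\hat x_n$. Since $F(x)=Ax(1+O(x^2))$, the sequence $A^n\hat x_n$ has a limit $\hat x_\infty\in(0,\infty)$.

**Lemma 5.** *Every $x\in(0,\hat x_0)$ other than the $\hat x_n$ is attracted by $F$ to $\{x_-,x_+\}$.*

*Proof.* The orbit of $x$ enters $(\hat x_0,\sqrt K)$. The map $F$ sends this interval onto $(\sqrt K,\bar x]$, where $\bar x^2=4A^3/27<1.4^2$, and then onto $[F(\bar x),\sqrt K)$. For $2<A<\sqrt5$,
$$F(\bar x)=\bar x(A-\bar x^2)>1.088\cdot0.579>\hat x_0 .$$
The fixed point $\sqrt K$ is repelling. So $F^2$ maps $[F(\bar x),s]$ into itself for all $s<\sqrt K$ close to $\sqrt K$.

We use the following form of Singer's theorem [18]. Suppose a $C^3$ self-map of a compact interval has at most one critical point, which is an extremum, and has negative Schwarzian derivative elsewhere. If its fixed point is unique and attracting, then it attracts every orbit.

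The cubic $F$ has negative Schwarzian derivative, and so does $F^2$. On our interval, the only possible critical point of $F^2$ is $\sqrt{A/3}$, and the only fixed point is $x_-$. Its multiplier $9-2A^2$ lies in $(-1,1)$. ∎

Let $h(w)=k(w,e)$. Near the origin the student-student terms of the gradient are cubic. To leading order, each neuron follows
$$\mathcal T(v,w)=\big(v+Kh(w),\;w+Kv\nabla h(w)\big),\qquad\nabla h(w)=\frac{\pi-\alpha}{\pi}\,e+\frac{\sin\alpha}{\pi}\,\frac w{|w|}.$$

**Lemma 6.** *Let $(v_t,u_t,y_t)=\mathcal T^t(|\omega|,\omega)$, where $\alpha=\angle(\omega,e)<\pi$. Let $\omega^\perp$ be the component of $\omega$ orthogonal to $e$. There are positive analytic functions $G\le1$ and $H$ on $[0,\pi)$ such that*
$$A^{-t}u_t\to\gamma:=|\omega|G(\alpha),\qquad v_t-u_t\to0,\qquad y_t\to y^*:=H(\alpha)\,\omega^\perp .$$
*Under the map $\omega\mapsto(\gamma,y^*)$, preimages of null sets are null.*

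*Proof.* Each step adds nonnegative multiples of $w$ and $e$ to $w$, so the angle does not increase. Since $|\nabla h|\le1$ and $\kappa$ is decreasing,
$$\frac{v'}{|w'|}\ge\frac{v+K\kappa(\alpha)|w|}{|w|+Kv}\ge\min\{1/K,\;K\kappa(\alpha)\}.$$
The coefficient of $e$ in $w'$ is thus bounded below relative to that of $w/|w|$. It follows that the angle tends to $0$.

Once $u>0$, put $a=|y|/u$ and $\varrho=v/u$. Then
$$\frac{v'}u=\varrho+K+\frac K\pi(a-\arctan a),\qquad
\frac{u'}u=1+K\varrho-\frac{K\varrho}\pi\Big(\arctan a-\frac a{1+a^2}\Big),$$
$$y'=\Big(1+\frac{K\varrho a}{\pi(1+a^2)}\Big)y .$$
Hence $\varrho$ is bounded, and
$$\frac{\varrho'-1}{\varrho'+1}=\frac{1-K}{1+K}\cdot\frac{\varrho-1}{\varrho+1}+O(a^3).$$
So $(a,\varrho)\to(0,1)$.

The induced map on $(a,\varrho)$ is analytic at $(0,1)$, with Jacobian $\mathrm{diag}(1,1-K)/A$. It is therefore a contraction on a complex neighborhood of that point. The factor $u'/(Au)$ and the factor multiplying $y$ are analytic and equal $1$ at $(0,1)$. Their infinite products along orbits converge uniformly on the neighborhood to nonvanishing analytic functions.

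The finitely many earlier steps depend analytically on $\alpha$. This gives $G$ and $H$. The bound $v'+|w'|\le A(v+|w|)$ gives $G\le1$. The identity $v'-u'=(1-K)(v-u)+O(|y|a^2)$ gives $v_t-u_t\to0$.

Finally, $|y^*|/\gamma=H(\alpha)\sin\alpha/G(\alpha)$ is analytic and nonconstant, since it vanishes only at $\alpha=0$. The map $\omega\mapsto(\gamma,y^*)$ is homogeneous and preserves the direction of $\omega^\perp$. It is therefore a local diffeomorphism outside a null set, which proves the last claim. ∎

### C.2 Reaching the orbit

Apply Lemma 6 to each $\omega_i$, obtaining a vector $\gamma$ and a matrix $Y^*$. Set
$$c_*=\gamma/|\gamma|,\qquad B^*=\Pi_{c_*}Y^*,\qquad\epsilon_*=\hat x_\infty/|\gamma| .$$
The shares in Theorem 2 are $\phi_i=c_{*,i}^2$.

**Lemma 7.** *In a regular limit $\epsilon\to0$, there are times $t_\epsilon=O(\log(1/\epsilon))$ at which $c\to c_*$, $B/\epsilon\to B^*$ and $|q|=O(\epsilon)$.*

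*Proof.* Fix a large $T$. Here $o(1)$ denotes a quantity that vanishes when $\epsilon\to0$ and then $T\to\infty$. As $\epsilon\to0$, the point $\theta^{(T)}/\epsilon$ converges to the $T$-th iterate of $\mathcal T$. By Lemma 6, at time $T$,
$$x=\epsilon A^T|\gamma|(1+o(1)),\qquad c=c_*+o(1),\qquad B=\epsilon(B^*+o(1)),\qquad\chi=o(1).$$
Also $P\le C\epsilon$, with $C$ independent of $T$.

*Stage 1.* Fix a small $x_0>0$. While $x\le x_0$, (6) gives $x'\ge\frac32x$ and $P'\le(1+O(\chi))P$. So $\chi$ decays geometrically and its sum is $o(1)$. The estimates on $c$, $B$, $\chi$ and $P$ thus persist up to the first time $t_1=O(\log(1/\epsilon))$ at which $x>x_0$. At that time,
$$x=\epsilon A^{t_1}|\gamma|\big(1+O(x_0^2)+o(1)\big).$$

*Stage 2.* Let $2\iota>0$ bound from below the distance from $\log_A(\epsilon/\epsilon_*)$ to $\mathbb Z$. If $x_0$ is small in terms of $\iota$, then at time $t_1$ the amplitude lies in
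$$\{x\in[x_0,3x_0]:\ \mathrm{dist}(\log_A(x/\hat x_\infty),\mathbb Z)\ge\iota\},$$
and this compact set contains no $\hat x_n$. By Lemma 5, compactness and (6), a bounded number of further steps brings $x$ into any prescribed neighborhood of $x_-$. The other estimates persist over these steps.

*Stage 3.* In a small such neighborhood, (6) and the multipliers in Lemma 1 give
$$|x^+-x_-|\le\bar\lambda|x-x_-|+O(P^2),\qquad P^+\le P+O(P^2),$$
with $\bar\lambda<1$. Meanwhile $B$ and $c$ change by $O(P^2)$. After $O(\log(1/\epsilon))$ steps we have $|x-x_-|\le\epsilon$ and $P=O(\epsilon)$, and $B$ and $c$ have changed by $O(\epsilon^2\log(1/\epsilon))$. ∎

### C.3 The energy has no nonnegative local minimum on the sphere

**Lemma 8.** *Suppose $1/\phi_i\ge m_K+\frac32$ for all $i$. Let $b\ne0$ be a critical point of $\mathcal E_\phi$ restricted to a sphere of $\mathcal H_\phi$ centered at $0$, with $\mathcal E_\phi(b)\ge0$. Then the Hessian of the restriction has a negative eigenvalue at $b$.*

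*Proof.* We move the outermost neuron radially. Rescale and relabel so that $|b_1|=1=\max_j|b_j|$. Put
$$\delta=K-1,\qquad\varphi=\phi_1,\qquad\Delta=\delta-2K\varphi .$$
The hypothesis gives $\Delta\ge-\delta\varphi/2$ and $\varphi<2/3$.

Write $\langle f\rangle=\sum_j\phi_jf_j$, and define
$$\ell_j=|b_j|,\qquad r_j=|b_1-b_j|,\qquad p_j=b_j\cdot b_1,\qquad s_j=1-p_j .$$
Then $\langle p\rangle=0$ and $\langle s\rangle=1$. Quotients with zero denominator are read as $0$.

*Part I: the first-order condition.* With $\mu=3\mathcal E_\phi(b)/\|b\|^2\ge0$, criticality reads
$$\sum_j\phi_j|b_i-b_j|(b_i-b_j)-K|b_i|b_i+K\sum_j\phi_j|b_j|b_j=\mu b_i .$$
Take $i=1$ and the inner product with $b_1$. In terms of $J=rs+\ell p+2p-1$, this gives
$$\langle J\rangle=\mu+\delta-\delta\langle\ell p\rangle.\tag{10}$$

*Part II: the second variation.* The Hessian on the sphere is the restriction to $b^\perp$ of the form
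$$\mathcal Q[\xi]=\nabla^2\mathcal E_\phi(b)[\xi,\xi]-\mu\|\xi\|^2 .$$
By homogeneity, $b$ is an eigenvector of $\mathcal Q$ with eigenvalue $\mu\ge0$. It therefore suffices to find any $\xi\in\mathcal H_\phi$ with $\mathcal Q[\xi]<0$.

Take $\xi_j=(\mathbf 1_{j=1}-\varphi)b_1$. The Hessian of $|a|^3/3$ is $|a|I+aa^\top/|a|$. Put $W=(r-s)^2/r$, so that $r+s^2/r=2s+W$. Then
$$\begin{aligned}
\mathcal Q[\xi]/\varphi&=\langle r+s^2/r\rangle-2K(1-2\varphi)-K\varphi\langle\ell+p^2/\ell\rangle-(1-\varphi)\mu\\
&=\langle W\rangle-2\Delta-K\varphi\langle\ell+p^2/\ell\rangle-(1-\varphi)\mu .
\end{aligned}\tag{11}$$

*Part III: comparing the two.* The identity $r^2=1+\ell^2-2p$ gives the factorizations
$$J=\tfrac12(\ell+r)(1+\ell-r)^2,\qquad r-s=\tfrac12(1+\ell-r)(\ell+r-1).$$
We have $0\le\ell+r-1\le r$ and $\ell+r\le3$. Hence
$$W\le\frac{\ell+r-1}{2(\ell+r)}\,J\le\frac J3 .$$
At $j=1$ we have $W=0$ and $J=2$, so $\langle W\rangle\le(\langle J\rangle-2\varphi)/3$.

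Let $n=\frac12\langle|p|\rangle$, the common mean of the positive and negative parts of $p$. Then
$$\varphi\le n\le\tfrac12,\qquad-\langle\ell p\rangle\le n-\varphi,\qquad\langle\ell+p^2/\ell\rangle\ge4n .$$
Since $\delta-2\varphi=\Delta+2\delta\varphi$, equation (10) gives $\langle W\rangle\le(\mu+\Delta+2\delta n)/3$.

Insert this in (11), drop the nonpositive multiple of $\mu$, and use $2K\varphi=\delta-\Delta$:
$$\mathcal Q[\xi]/\varphi\le-\Big(\frac53-2n\Big)\Delta-\frac43\delta n\le\frac56\delta\varphi-\frac43\delta\varphi<0 .\qquad∎$$

**Lemma 9.** *Suppose the shares $\phi_i=c_i^2$ satisfy the hypothesis of Lemma 8. For almost every initial value in $\{B:B^\top c=0\}$, the solution of*
$$\dot B=-\Pi_c\nabla E_c(B)\tag{12}$$
*reaches $\{E_c<0\}$ in finite time.*

*Proof.* In the time variable $s=\int|B|\,dt$, the direction $B/|B|$ follows the gradient flow of $E_c$ on the unit sphere, and $\frac{d}{ds}\log|B|$ is bounded. So finite $s$ corresponds to finite $t$.

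We use two published facts. First, a gradient trajectory of a $C^2$ semialgebraic function that stays in a compact set converges to a critical point [19]. We apply this to $E_c(B)/|B|^3$. Second, for a $C^1$ diffeomorphism, the points converging to fixed points with an eigenvalue of modulus greater than $1$ form a null set [20]. We apply this to the time-one map of the spherical flow.

Almost every direction thus converges to a critical point whose Hessian is positive semidefinite. By Lemma 8, this point has negative energy. ∎

### C.4 Conclusion

**Proof of Theorem 2.** Item 2 follows from Lemmas 7 and 3.

For the other items, let $\bar B$ solve (12) with $c=c_*$ and $\bar B(0)=B^*$. Let $[0,T]$ lie in its interval of existence. Index by $n$ the state at time $t_\epsilon+2n$.

As long as $n\le T/\epsilon$ and $|B_n|\le\epsilon(1+\max_{[0,T]}|\bar B|)$, Lemma 1 gives
$$|q_n|=O(\epsilon\bar\lambda^n+\epsilon^2),\qquad\sum_n\mathcal R_n=O(\epsilon^2),$$
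for some $\bar\lambda<1$. So $c_n\to c_*$ uniformly, and $B_n/\epsilon$ is an Euler scheme for (12) with step $\epsilon$ and total perturbation $o(1)$. The vector field is locally Lipschitz. By Grönwall's inequality, the bound on $|B_n|$ is never violated, and
$$\max_{n\le T/\epsilon}\big|B_n/\epsilon-\bar B(n\epsilon)\big|\to0 .$$
Together with (6) for odd times, this proves item 1.

Suppose now that $E_{c_*}(\bar B(T))<0$ for some $T>0$. At $n=\lfloor T/\epsilon\rfloor$ we have $\beta=\Theta(\epsilon)$ and $|q|=O(\epsilon^2)$. The hypotheses of Lemma 4 then hold with $\rho$ and $C_1$ independent of $\epsilon$, and the conclusion of item 3 follows.

It remains to see that such a $T$ exists for almost every $\omega$ in item 3. The pairs $(\gamma,Y^*)$ for which it exists form an open set. Among pairs satisfying the share condition, the complement is null by Lemma 9 and Fubini's theorem. By Lemma 6, the corresponding set of $\omega$ is null. ∎

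**Proof of Corollary 1.** As $d\to\infty$, we have $|\omega_i|^2/d\to1$ and $\angle(\omega_i,e)\to\pi/2$ in probability. The function $G$ does not depend on $d$, so $\phi_i\to1/m$.

For fixed $d$, the $\gamma_i^2$ are i.i.d., positive and integrable. Hence $\max_i\phi_i\to0$ in probability as $m\to\infty$. In both cases Theorem 2 applies. ∎

## Appendix D: Proof of Theorem 3

We derive a limiting equation for the two-step update, in the spirit of the self-stabilization analysis of [9], and construct a trapping region for it.

**Part I: the two-step update.** Put $K=1+\tau^2$ and $(v_2,w_2)=\tau\xi$. Here $\xi=(\nu,\omega)$ ranges over a compact set on which $\omega$ is not a multiple of $e$. Let $\alpha=\angle(\omega,e)$, and evaluate $\kappa$ and $g$ at $\alpha$. Note that $|\nabla h(\omega)|=g$. Define
$$p=\nu h(\omega),\qquad j=(1-\alpha/\pi)\,\omega^\perp,\qquad Q=\nu^2|\omega|^2(1-g^2),\qquad S=|\nabla p|^2-2p .$$

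For the first neuron write $u_1=x+D$ and $v_1=x-D$ with $x>0$, and set
$$R=v_1u_1+\tau^2p-K,\qquad Z=v_1y_1+\tau^2\nu j .$$
We have $k(w_1,\omega)=u_1h(\omega)+y_1\cdot j+O(|y_1|^2)$ and $h(\omega)^2+|j|^2=|\omega|^2g^2$. Hence
$$\mathcal L=\tfrac12R^2+\tfrac12|Z|^2+\tfrac12\tau^4Q+O(|y_1|^3+\tau^2|y_1|^2).$$
The remainder loses one power of $|y_1|$ when differentiated in $y_1$, and none when differentiated in $v_1$, $u_1$ or $\xi$.

Suppose $R=O(\tau)$, $D=O(\tau^2)$ and $Z=O(\tau^{5/2})$. Then $x=1+O(\tau)$ and $y_1=O(\tau^2)$. Since $\xi'=\xi-\tau^{-2}\nabla_\xi\mathcal L$, one step gives
$$x'=(1-R)x+O(\tau^{9/2}),\qquad D'=(1+R)D+O(\tau^{9/2}),$$
$$\xi'=\xi-R\nabla p-\tfrac12\tau^2\nabla Q+O(\tau^{5/2}),\qquad Z'=(1-v_1^2)Z+O(\tau^3)=O(\tau^3).$$
Substituting $x^2=K+R-\tau^2p+O(\tau^4)$, we also get
$$R'=-R-R^2+R^3-\tau^2(2+S)R+O(\tau^4).$$

Apply these formulas twice. Then $R^+=R+2\tau^2(2+S)R-4R^3+O(\tau^4)$. With $N=R^2/\tau^2$,
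$$D^+=(1-2\tau^2N)D+O(\tau^{9/2}),\qquad Z^+=O(\tau^3).\tag{13}$$
Moreover, $(\xi,N)^+=(\xi,N)+\tau^2(\dot\xi,\dot N)+O(\tau^{5/2})$, where
$$\dot\xi=-\nabla Q-\tfrac N2\nabla S,\qquad\dot N=-8N\psi,\qquad\psi:=N-1-S/2 .\tag{14}$$

**Part II: an equilibrium.** Let $M=\nu|\omega|$. Since $S=(\nu g-|\omega|\kappa)^2-2M\kappa(1-g)$,
$$U_N:=Q+\tfrac N2S=\tfrac N2(\nu g-|\omega|\kappa)^2+(1-g^2)\Big(M-\frac{N\kappa}{2(1+g)}\Big)^2-\frac{N^2}4\Gamma(\alpha).$$
Put $N_*=2/(2+\Gamma(\alpha_*))$. Choose $\xi_*$ with $\alpha=\alpha_*$ so that both squares vanish at $N=N_*$.

Then $M=M_*$, and $\xi_*$ minimizes $U_{N_*}$. Because $\Gamma$ is analytic and nonconstant, this minimizer is isolated up to orthogonal maps fixing $e$. Also $S(\xi_*)=-N_*\Gamma(\alpha_*)$, so $\psi=0$. Thus $(\xi_*,N_*)$ is an equilibrium of (14). Let $\Sigma$ be its orbit under those orthogonal maps.

**Part III: a trapping region.** Define
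$$\Psi=Q+\tfrac12S+\tfrac18S^2,\qquad V=\Psi+\tfrac12\psi^2 .$$
The identity
$$\Psi=U_{N_*}+\tfrac12(N_*-1-S/2)^2-\tfrac12(N_*-1)^2$$
shows that, in a neighborhood of $\Sigma$, the function $V$ attains its minimum exactly on $\Sigma$.

Along (14) we have $\dot\xi=-\nabla\Psi-\frac\psi2\nabla S$, and therefore
$$\dot V=-|\dot\xi|^2-\psi\,\nabla S\cdot\dot\xi-8N\psi^2 .\tag{15}$$
This is negative definite in $(\dot\xi,\psi)$ whenever $|\nabla S|^2<32N$.

We check this inequality on $\Sigma$. There, $\kappa\le g\le1$ implies that $M$, $\nu^2$ and $|\omega|^2$ are at most $N/4$. Since $\kappa+\kappa''=\frac2\pi\sin\alpha$, we have $|(g^2)'|=2|\kappa'||\kappa+\kappa''|\le2$. Hence
$$|\nabla Q|^2\le4M^2(2\nu^2+|\omega|^2)\le3N^3/16 .$$
On $\Sigma$ we also have $N\nabla S=-2\nabla Q$, so $|\nabla S|^2\le3N/4$, as required. Near $\Sigma$, then, $\dot V$ is negative except where $\dot\xi=0$ and $\psi=0$, and those are critical points of $V$.

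By Sard's theorem, choose a regular value of $V$ slightly above its minimum. Let $\mathcal K$ be the part of the corresponding sublevel set near $\Sigma$. This is a compact neighborhood of $\Sigma$, as small as we wish, and $\dot V<0$ on its boundary. For small $\tau$, any map of the form
$$(\xi,N)\mapsto(\xi,N)+\tau^2(\dot\xi,\dot N)+O(\tau^{5/2})$$
sends $\mathcal K$ into itself. Indeed, $V$ decreases near the boundary, and elsewhere the step is too short to leave $\mathcal K$.

Consider the set
$$\Omega=\{x>0,\quad R>0,\quad(\xi,N)\in\mathcal K,\quad|D|\le\tau^2,\quad|Z|\le\tau^{5/2}\}.$$
It has nonempty interior. Since $N$ is bounded away from zero on $\mathcal K$, the formula for $R^+$ preserves $R>0$, and (13) preserves the bounds on $D$ and $Z$. So $\Omega$ is invariant under the two-step update for small $\tau$.

At odd times, $\xi$ differs by $O(\tau)$ from its previous value. At all times, $\alpha_1=O(\tau^2)$ and $v_2|w_2|=(K-1)M$. Choosing $\mathcal K$ and then $\tau$ small enough proves the theorem. ∎
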